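\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\evmin}[1]{\lambda_{\min}(#1)}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{The Smallest NTK Eigenvalue of Deep Networks of Arbitrary Shape\\ with Minimum Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest eigenvalue of the Neural Tangent Kernel (NTK) governs how well a network can fit $N$ samples near its initialization. Bombari, Amani and Mondelli bounded it from below for deep networks with more than $N\log^8N$ weights between the last two hidden layers. They assumed a smooth activation and a pyramidal topology, and asked whether these assumptions can be removed. We remove both, and we determine how the eigenvalue depends on the shape of the network. Fix the depth $L$ and any non-affine Lipschitz activation, and let the widths $n_0,\dots,n_{L-1}$ be arbitrary numbers larger than a small power of $N$. We prove that the smallest eigenvalue has order $n_{L-1}\max\{n_{l-1}: n_{l-1}n_l\gtrsim N\}$, with no logarithmic loss in the bound or in the threshold. In particular, this closes the polynomial gap between the known upper and lower bounds for pyramidal networks. The samples need not be identically distributed: the result covers mixtures, as well as arbitrary inputs perturbed by a small constant level of noise. We give applications to exact memorization and to gradient descent.
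\end{abstract}

\section{Introduction}

Near its initialization, a neural network behaves like a linear model whose Gram matrix is the Neural Tangent Kernel \cite{JGH}. If the smallest eigenvalue of this matrix is positive, the linear model fits any labels, and the size of the eigenvalue sets the speed of gradient descent in the lazy regime \cite{COB}. With $N$ samples, positivity requires at least $N$ parameters. Most bounds for deep networks require much more, namely a layer with at least of order $N$ \emph{neurons} \cite{NMM,BCZB,KMM}.

Bombari, Amani and Mondelli \cite{BAM} reached sub-linear widths. For a network with widths $d=n_0,n_1,\dots,n_{L-1}$ such that $n_{L-2}n_{L-1}\gg N\log^8N$, they proved that the NTK Gram matrix $K$ satisfies
\begin{equation}\label{eq:old}
 c\,n_{L-2}n_{L-1}\le\evmin K\le C\,d\,n_{L-1}.
\end{equation}
Their activation must have a Lipschitz derivative, and their widths must satisfy $n_l=\mathcal O(n_{l-1})$. They pose the removal of these two conditions as an open problem. The second condition forces $N\ll d^2$ and rules out networks that widen substantially at any layer. Even for pyramidal networks, the lower bound uses only the smallest hidden weight matrix, and the two sides of \eqref{eq:old} may differ by a power of $N$. We therefore ask:

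\begin{center}
\textit{For a deep network of arbitrary shape, when is the NTK non-singular,\\ and what is the order of its smallest eigenvalue?}
\end{center}

\paragraph{Main contributions.} Theorem \ref{thm:main} answers both questions up to constant factors. It allows \emph{(i)} any non-affine Lipschitz activation, \emph{(ii)} any widths larger than an arbitrarily small power of $N$, with no relation among them, and \emph{(iii)} independent concentrated samples, each with its own distribution. We show that \emph{every} hidden layer with at least $C_0N$ incoming weights has, by itself, a kernel whose smallest eigenvalue is comparable to its diagonal entries. Layers with fewer than $N/2L$ weights cannot raise the order of $\evmin K$, however large their gradients are. The outcome is the formula
\begin{equation}\label{eq:law}
 \evmin K\asymp n_{L-1}\cdot\max\{n_{l-1}:\ n_{l-1}n_l\gtrsim N\}.
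\end{equation}
Thus a total of $\mathcal O(N)$ parameters suffices, wherever they are placed. In the setting of \cite{BAM}, the right side of \eqref{eq:old} is the true order. For other shapes, the true order can be polynomially larger or polynomially smaller than $dn_{L-1}$.

\paragraph{Proof ideas.} The gradient with respect to one layer is the Kronecker product of a feature vector and a backpropagation vector. In \cite{BAM}, both are Lipschitz functions of the input with small constants, so the product is sub-exponential once the means are subtracted. This argument is unavailable if the derivative of the activation jumps. It is also unavailable if the network widens, because the features then have many directions of large variance, inherited from the narrower layers.

We replace centering by a spectral projection: we discard \emph{all} the directions in which the gradients have a large second moment, without identifying them. The main task is to show that every gradient keeps a constant fraction of its norm. For this we build a test vector that correlates with the gradient of one sample and is nearly orthogonal to the gradient of a fresh sample. The second property is reduced to a statement about only $\log^2N$ fresh samples. We can condition on everything the network computes on so few inputs, and this is why neither smoothness nor a relation among the widths is needed. We then show that the projected gradients are nearly orthogonal as a system. This step uses only the concentration of individual NTK entries.

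Section \ref{sec:setting} describes the model. Section \ref{sec:main} states the main theorem and reduces it to two intermediate results. Section \ref{sec:appl} gives the applications, Section \ref{sec:rel} discusses earlier work and the origin of our tools, and Section \ref{sec:concl} lists what remains open. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:setting}

\paragraph{Neural network setup.} We use the architecture and initialization of \cite{BAM}. Fix $L\ge2$, let $n_0=d$ and $n_L=1$, and let $W_l\in\R^{n_{l-1}\times n_l}$. For $x\in\R^d$, set $f_0(x)=x$ and
\begin{equation}\label{eq:net}
 g_l(x)=W_l^\top f_{l-1}(x),\quad f_l(x)=\phi(g_l(x))\quad(l\in[L-1]),\qquad f_L(x)=W_L^\top f_{L-1}(x).
\end{equation}
Let $\theta$ collect the weights, and let $F_L(\theta)=(f_L(x_i))_{i\in[N]}$. Write $J$ for the Jacobian of $F_L$ and $J_l$ for its block corresponding to $W_l$. The NTK Gram matrix is
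\[
 K=JJ^\top=\sum_{l=1}^LK_l,\qquad K_l=J_lJ_l^\top .
\]
Jacobians are computed by the chain rule, with $\phi'=0$ at points where $\phi$ is not differentiable.

\paragraph{Weight and data distribution.} The weights are independent, with $(W_l)_{ij}\sim\mathcal N(0,\beta_l^2/n_{l-1})$ for $l\in[L-1]$ and $(W_L)_i\sim\mathcal N(0,\beta_L^2)$. The $\beta_l>0$ are constants. The samples $x_i\sim P_i$ are independent of each other and of the weights, and $\mu_i=\E x_i$.

\begin{assumption}[Data]\label{ass:data}
There is a constant $\kappa\ge1$ such that, for every $i\in[N]$:
\begin{enumerate}
\item $\norm{\mu_i}^2\le\kappa d$ and $\E\norm{x_i-\mu_i}^2\ge d/\kappa$;
\item $\PP(|\varphi(x_i)-\E\varphi(x_i)|>t)\le2e^{-t/\kappa}$ for all $t>0$ and all convex $1$-Lipschitz $\varphi:\R^d\to\R$.
\end{enumerate}
\end{assumption}

The data assumptions of \cite{BAM} imply this one. They require a common distribution and Gaussian tails for all Lipschitz functions. We also allow $x_i=\mu_i+\sigma z_i$, where the $\mu_i$ are arbitrary, possibly repeated, points of norm $\mathcal O(\sqrt d)$, the $z_i$ are standard Gaussian, and $\sigma>0$ is any constant. Arbitrary mixtures of laws satisfying Assumption \ref{ass:data} are covered by conditioning on the components.

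\begin{assumption}[Activation function]\label{ass:act}
The function $\phi:\R\to\R$ is Lipschitz and not affine.
\end{assumption}

\begin{assumption}[Widths]\label{ass:width}
There is a constant $\gamma>0$ such that $n_l\ge N^\gamma$ for $0\le l\le L-2$. Moreover, $n_{L-1}\ge\log^{14}N$.
\end{assumption}

The width assumptions of \cite{BAM} imply that every width, including $n_{L-1}$, exceeds a power of $N$. We impose no upper bound on any width and no ordering among them.

\paragraph{Notation.} We write $\norm\cdot$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\Gram(v_1,\dots,v_r)$ for the matrix of inner products. For $S\succeq0$, let $Q_\lambda(S)$ be the orthogonal projector onto the eigenspaces of $S$ with eigenvalue at most $\lambda$. Constants $c,C>0$ may change between occurrences and depend only on $L,\phi,(\beta_l),\kappa,\gamma$, unless stated otherwise. We take $N$ large and set
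\[
 \tau=\log^2N .
\]
A quantity is \emph{negligible} if it is at most $Ce^{-c\tau}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\section{NTK Bounds for Networks of Arbitrary Shape}\label{sec:main}

Let $m(p)$ be the largest fan-in among the hidden layers that have at least $p$ incoming weights:
\[
 m(p)=\max\{n_{l-1}:\ l\in[L-1],\ n_{l-1}n_l\ge p\},\qquad\max\emptyset=0 .
\]

\begin{theorem}[Smallest NTK eigenvalue for arbitrary widths]\label{thm:main}
Consider the network \eqref{eq:net} under Assumptions \ref{ass:data}--\ref{ass:width}. There are constants $C_0,c,C>0$ such that the following statements hold with probability at least $1-Ce^{-c\log^2N}$ over the data and the weights.
\begin{enumerate}
\item[(a)] For every $l\in[L-1]$ with $n_{l-1}n_l\ge C_0N$,
\begin{equation}\label{eq:layer}
 c\,n_{l-1}n_{L-1}\le\evmin{K_l}\le C\,n_{l-1}n_{L-1}.
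\end{equation}
\item[(b)] The full kernel satisfies
\begin{equation}\label{eq:full}
 c\,n_{L-1}\,m(C_0N)\le\evmin K\le C\,n_{L-1}\,m\Big(\frac N{2L}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:full} is the precise meaning of \eqref{eq:law}. Its two sides have the same order unless some layer has between $N/2L$ and $C_0N$ weights. The lower bound is positive as soon as the network has $LC_0N$ parameters in total. Pyramidal networks have $m(p)=\mathcal O(d)$, which gives the following special case.

\begin{corollary}[Pyramidal networks]\label{cor:pyr}
In the setting of Theorem \ref{thm:main}, suppose that $n_l=\mathcal O(n_{l-1})$ for all $l\in[L-1]$ and that $dn_1\ge C_0N$. Then $\evmin K=\Theta(dn_{L-1})$ w.o.p.
\end{corollary}

The hypotheses of \cite[Theorem 1]{BAM} imply those of Corollary \ref{cor:pyr}. Their lower bound therefore improves by the factor $d/n_{L-2}$, with a failure probability of the same form. The table compares the two theorems for $L=4$. All entries are exponents of $N$.

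\begin{center}
\begin{tabular}{lcccc}
\toprule
Shape & $(d,n_1,n_2,n_3)$ & $dn_3$ & $\evmin K$ by \cite{BAM} & $\evmin K$ by Theorem \ref{thm:main}\\
\midrule
Pyramid & $(0.9,0.7,0.6,0.5)$ & $1.4$ & between $1.1$ and $1.4$ & $1.4$\\
Steep pyramid & $(0.7,0.5,0.2,0.1)$ & $0.8$ & not covered & $0.8$\\
Expanding & $(0.1,0.3,0.5,0.7)$ & $0.8$ & not covered & $1.2$\\
Bottleneck & $(0.8,0.1,0.6,0.5)$ & $1.3$ & not covered & $1.1$\\
\bottomrule
\end{tabular}
\end{center}

Two restrictions in Theorem \ref{thm:main} are necessary already for $L=2$. First, $C_0$ cannot be universal. Standard Gaussian data on a subspace of dimension $d'=\lceil d/\kappa\rceil$ satisfy Assumption \ref{ass:data} for large $\kappa$, and then $K$ has rank at most $(d'+1)n_1$.

Second, \eqref{eq:layer} fails when $d=N^{o(1)}$, for any $n_1$. To see this, take $\beta_1=\beta_2=1$ and data uniform on the sphere of radius $\sqrt d$. Let $G=\Gram(x_1,\dots,x_N)/d$, and let $h_p$ be the Hermite coefficients of $\phi'$. Then $\E_WK_1=dn_1\sum_{p\ge0}h_p^2G^{\circ(p+1)}$. For each fixed $q$, the terms with $p<q$ have total rank at most $qd^q\le N/2$. Taking the trace on their common kernel gives $\evmin{\E_WK_1}\le2dn_1\sum_{p\ge q}h_p^2$. Since $\lambda_{\min}$ is concave and $q$ is arbitrary, $\E\evmin{K_1}=o(dn_1)$.

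\subsection{Roadmap of the proof of Theorem \ref{thm:main}}

Fix $l\in[L-1]$. The proof of \eqref{eq:layer} uses Assumption \ref{ass:width} only through the weaker condition
\begin{equation}\label{eq:widthl}
 n_k\ge N^\gamma\quad(0\le k<l),\qquad n_k\ge\tau^7\quad(l\le k\le L-1).
\end{equation}
So part (a) remains true when layer $l$ and all later layers have polylogarithmic width.

Write $W_k=\beta_kV_k/\sqrt{n_{k-1}}$ for $k<L$ and $W_L=\beta_LV_L$, so that the $V_k$ have standard Gaussian entries. The normalized feature vectors are $a_k=f_k/\sqrt{n_k}$, and $g_k=\beta_kV_k^\top a_{k-1}$. The normalized backpropagation vectors are given by $b_L=1$ and
\[
 u_k=\beta_{k+1}V_{k+1}b_{k+1},\qquad b_k=\frac{\phi'(g_k)\circ u_k}{\sqrt{n_k}}\qquad(k\in[L-1]).
\]
By the chain rule,
\begin{equation}\label{eq:Kl}
 K_l=n_{l-1}n_{L-1}\Gram\big(a_{l-1}(x_i)\otimes b_l(x_i)\big)_{i\in[N]},\qquad K_L=n_{L-1}\Gram\big(a_{L-1}(x_i)\big)_{i\in[N]}.
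\end{equation}
Lemma \ref{lem:samples} gives a constant $B\ge1$ that w.o.p.\ bounds all the norms $\norm{a_k(x_i)}$ and $\norm{b_k(x_i)}$. For a vector $v$, let $\bar v=B^{-1}v\,\mathbf 1\{\norm v\le B\}$, and define
\begin{equation}\label{eq:xi}
 \xi(x)=\bar a_{l-1}(x)\otimes\bar b_l(x),\qquad\xi_i=\xi(x_i),\qquad\Sigma=\sum_{i=1}^N\E_{x_i}[\xi_i\xi_i^\top].
\end{equation}
Given the weights, the $\xi_i$ are independent and have norm at most one. Also, w.o.p.,
\begin{equation}\label{eq:Kxi}
 K_l=B^4n_{l-1}n_{L-1}\Gram(\xi_1,\dots,\xi_N).
\end{equation}

\paragraph{Part 1: Removing the large directions.} The matrix $\Sigma$ has trace at most $N$ and acts on a space of dimension $n_{l-1}n_l$. Its average eigenvalue is therefore small, although many eigenvalues may be large. We show that removing the large ones leaves a constant part of every row.

\emph{Step (a): One factor.} We first prove the corresponding statement for $\bar a_{l-1}$ and $\bar b_l$ separately. The second moment may be taken under a re-weighting of the data that depends on the earlier layers (Proposition \ref{prop:factor}).

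\emph{Step (b): The product.} We apply Step (a) to the features and obtain a test vector $t_a$. We then apply it to the backpropagation vectors, with the data re-weighted by $\ip{t_a}{\bar a_{l-1}(\cdot)}^2$. This handles the dependence between the two factors.

\begin{theorem}[Projected rows]\label{thm:proj}
There is a constant $c_0\in(0,1)$ with the following property. For every fixed $\delta\in(0,1)$ there is $C(\delta)$ such that, if $n_{l-1}n_l\ge C(\delta)N$, then w.o.p.\ $\min_i\norm{Q_\delta(\Sigma)\xi_i}\ge c_0$.
\end{theorem}

The proof is in Appendix \ref{app:part1}.

\paragraph{Part 2: Bounding the projected Jacobian.} Call a random vector $\zeta$ \emph{delocalized} if
\begin{equation}\label{eq:deloc}
 \sup_{\norm v=1}\PP\big(|\ip\zeta v|>C\tau^{-3/2}\big)\le Ce^{-c\tau}.
\end{equation}
For a family of vectors, the constants are the same for all members. The next result concerns general random vectors and is proved in Appendix \ref{app:part2}.

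\begin{theorem}[From projected rows to the smallest eigenvalue]\label{thm:gram}
Let $\xi_1,\dots,\xi_N$ be independent random vectors in a Euclidean space of any finite dimension. Suppose that $\norm{\xi_i}\le1$ and that the $\xi_i-\E\xi_i$ are delocalized. Let $\Sigma=\sum_i\E\xi_i\xi_i^\top$ and fix $\delta\in(0,1)$. Then, w.o.p.,
\[
 \evmin{\Gram(\xi_1,\dots,\xi_N)}^{1/2}\ge\min_i\norm{Q_\delta(\Sigma)\xi_i}-33\,\delta^{1/4}.
\]
The constants in the probability depend only on $\delta$ and on the constants in \eqref{eq:deloc}.
\end{theorem}

By Lemma \ref{lem:deloc}, the weights are w.o.p.\ such that the vectors \eqref{eq:xi} satisfy the hypotheses of Theorem \ref{thm:gram}. Choose $\delta=(c_0/66)^4$ and $C_0=C(\delta)$. Theorems \ref{thm:proj} and \ref{thm:gram}, together with \eqref{eq:Kxi}, give $\evmin{K_l}\ge c_0^2n_{l-1}n_{L-1}/4$ w.o.p. Taking the worst constants over $l$ proves the lower bound in \eqref{eq:layer}. The lower bound in \eqref{eq:full} follows because $K\succeq K_l$ for every $l$. The upper bounds come from counting ranks and traces, see Appendix \ref{app:upper}.

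\section{Two Applications: Memorization and Optimization}\label{sec:appl}

In this section, Assumptions \ref{ass:data}--\ref{ass:width} hold and the network \eqref{eq:net} has at least $LC_0N$ parameters. Both corollaries follow from Theorem \ref{thm:main} by standard arguments, given in Appendix \ref{app:appl}.

\paragraph{Memorization capacity.} As in \cite{MZ,NMM,BAM}, we use the difference of two nearby networks to fit the labels. A fixed point argument makes the fit exact.

\begin{corollary}[Exact memorization]\label{cor:mem}
With overwhelming probability over the data, for every $Y\in\R^N$ there is a network of the form \eqref{eq:net} with hidden widths $2n_1,\dots,2n_{L-1}$ whose output on $x_i$ is $Y_i$ for all $i$.
\end{corollary}

\paragraph{Gradient descent training.} Let $\theta_0$ be the random initialization. Following \cite{COB}, we center and rescale the output and consider
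\[
 \mathcal L(\theta)=\tfrac12\norm{\alpha(F_L(\theta)-F_L(\theta_0))-Y}^2,\qquad\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t).
\]

\begin{corollary}[Lazy training]\label{cor:gd}
Suppose that $\phi$ is continuously differentiable outside a closed null set, as ReLU is. The following holds w.o.p. For every $Y\in\R^N$ there is $\alpha_0$ such that, for $\alpha\ge\alpha_0$, $0<\eta\le(\alpha^2\norm K)^{-1}$ and all $t\ge0$,
\[
 \mathcal L(\theta_t)\le\big(1-c\,\eta\alpha^2n_{L-1}m(C_0N)\big)^{2t}\mathcal L(\theta_0).
\]
\end{corollary}

The scale $\alpha_0$ depends on the data, the labels and $\theta_0$, and we do not estimate it. For smooth pyramidal networks, \cite{BAM} gives an explicit polynomial scale for a related initialization.

\section{Related Work and Discussion}\label{sec:rel}

\paragraph{Smallest eigenvalue of the NTK.} The closest work is \cite{BAM}. We share its starting point, which is that the rows of one Jacobian block are independent Kronecker products once the weights are fixed. For two layers, Soltanolkotabi, Javanmard and Lee \cite{SJL} treat Gaussian data and hidden width at least of order $d$. Montanari and Zhong \cite{MZ} treat two layers and uniform data on the sphere, with $dn_1\ge N\,\mathrm{polylog}(dn_1)$. They allow non-smooth activations and $N$ polynomial in $d$. They also identify the limiting value of the eigenvalue, whereas we obtain only its order. The bounds for deep networks in \cite{NMM,BCZB,KMM} need a layer of width at least of order $N$. In return, \cite{BCZB,KMM} handle deterministic data.

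\paragraph{Memorization and perturbed data.} Inputs perturbed by noise were considered by Panigrahi, Shetty and Goyal \cite{PSG} for wide networks, and by Ge, Wang and Zhao \cite{GWZ} for mildly over-parameterized networks with polynomial activations. Daniely \cite{Dan} and Bubeck, Eldan, Lee and Mikulincer \cite{BELM} use Hermite polynomials of high degree to separate weakly correlated inputs in two-layer networks. Our test functions are bounded substitutes for these polynomials.

\paragraph{Random matrix tools.} For sums of independent rank-one matrices, Rudelson's inequality \cite{Rud} loses a logarithm. The logarithm can be removed under moment conditions on the marginals \cite{SV,Tik}, but we have no such bounds for the gradients of a general network. We therefore prove the estimate we need (Lemma \ref{lem:norm}) directly from \eqref{eq:deloc}. Its proof combines the barrier method \cite{BSS,SV} with the trace-exponential supermartingale of Tropp \cite{TroF}. The passage to off-diagonal Gram matrices uses the decoupling of Bourgain and Tzafriri \cite{BT}. Our estimates for backpropagation use Gaussian conditioning \cite{Bol}, which was applied to the NTK by Yang \cite{Yang}.

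\section{Concluding Remarks}\label{sec:concl}

The order of the smallest NTK eigenvalue is set by the largest fan-in among the layers with enough weights to fit the data. Smoothness of the activation and monotonicity of the widths play no role. Three questions remain open. We do not track the dependence on the depth. We do not describe the transition when the decisive layer has between $N/2L$ and $C_0N$ weights; its location depends on the data distribution. Finally, we have not optimized the exponent $14$ in Assumption \ref{ass:width}, and we do not know the smallest admissible width of the last hidden layer.

\appendix

\section{Conventions and Standard Estimates}\label{app:tools}

All w.o.p.\ statements are uniform in the sample indices. An intersection of polynomially many such events holds w.o.p. If an event holds w.o.p.\ and $\mathcal F$ is any $\sigma$-field, then, by Markov's inequality, its conditional failure probability given $\mathcal F$ is w.o.p.\ negligible. We use the following standard inequalities.

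\begin{enumerate}
\item[(T1)] \emph{Bernstein} \cite[Section 2.8]{Ver}. An average of $n\ge\tau$ independent variables of sub-exponential norm $\mathcal O(1)$ is w.o.p.\ within $\mathcal O(\sqrt{\tau/n})$ of its mean. A sum of independent variables in $[0,b]$ with total mean $\mu$ is w.o.p.\ at most $2\mu+Cb\tau$.
\item[(T2)] \emph{Hanson--Wright} \cite[Theorem 6.2.1]{Ver}. If $z$ has independent centered coordinates bounded by $b$, and $A\succeq0$, then w.o.p.\ $z^\top Az\le Cb^2(\tr A+\tau\norm A)$.
\item[(T3)] \emph{Freedman} \cite{Fre}. Consider a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$. It ever exceeds $t>0$ with probability at most $\exp(-t^2/(2v+2bt))$.
\item[(T4)] \emph{Lieb} \cite[Corollary 3.3]{TroU}. For a fixed symmetric $H$ and a bounded random symmetric $X$, we have $\E\tr e^{H+X}\le\tr\exp(H+\log\E e^X)$.
\item[(T5)] \emph{Mehler's formula.} If $Z,Z'$ are jointly Gaussian and standard, with correlation $\rho$, and $h$ has orthonormal Hermite coefficients $h_p$, then $\E[h(Z')\mid Z]$ has coefficients $\rho^ph_p$.
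\end{enumerate}

\section{Concentration for Pairs of Inputs}\label{app:pairs}

Fix $k_0\in[L-1]$. We feed two deterministic vectors $a,a'\in\R^{n_{k_0-1}}$ to layer $k_0$, in place of $a_{k_0-1}(x)$. The resulting quantities are denoted by $g_k,a_k,u_k,b_k$ and $g'_k,a'_k,u'_k,b'_k$. Put $\Gamma_{k_0-1}=\Gram(a,a')$ and, for $k_0\le k\le L-1$,
\begin{equation}\label{eq:rec}
\begin{gathered}
 G_k\sim\mathcal N(0,\beta_k^2\Gamma_{k-1}),\qquad\Gamma_k=\E[\phi(G_k)\phi(G_k)^\top],\qquad D_k=\E[\phi'(G_k)\phi'(G_k)^\top],\\
 U_{L-1}=\beta_L^2\mathbf 1\mathbf 1^\top,\qquad U_{k-1}=\beta_k^2D_k\circ U_k .
\end{gathered}
\end{equation}
Let $\clip(z)=\max(-1,\min(z,1))$.

\begin{lemma}[Two deterministic inputs]\label{lem:two}
Suppose that $\Gram(a,a')$ lies in a fixed compact set $\mathcal K$ of positive definite matrices. Then each $\Gamma_k$ lies in a fixed compact set of positive definite matrices, and $\Gamma_k,D_k,U_k$ are Lipschitz functions on $\mathcal K$. The following statements hold w.o.p., with constants that may depend on $\mathcal K$.
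\begin{enumerate}
\item[(i)] $\Gram(a_k,a_k')=\Gamma_k+\mathcal O\big(\max_{k_0\le p\le k}\sqrt{\tau/n_p}\big)$.
\item[(ii)] $\Gram(b_k,b_k')=D_k\circ U_k+\mathcal O(\tau^{-3})$.
\item[(iii)] Suppose also that every matrix in $\mathcal K$ has equal diagonal entries and a positive off-diagonal entry. Let $k=k_0$, and let $h:\R^2\to\R$ be a given Borel function with $|h|\le C$ and $\E h(G_k)\ge c$. Then, for a constant $c'>0$,
\[
 \frac1{n_k}\sum_{j=1}^{n_k}h(g_{k,j},g'_{k,j})\,u_{k,j}\clip(u'_{k,j})\ge c' .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be Borel with at most quadratic growth, and let $G\sim\mathcal N(0,\Gamma)$. Differentiating the Gaussian density shows that $\Gamma\mapsto\E h(G)$ is Lipschitz on each set $\{cI\preceq\Gamma\preceq CI\}$. The Lipschitz constant depends on $h$ only through its growth bound. If $\Gamma\succ0$, then $G$ has full support. Since $\phi$ is continuous and non-constant, no nontrivial linear combination of the two coordinates of $\phi(G)$ vanishes almost surely. Hence $\Gamma_{k-1}\succ0$ implies $\Gamma_k\succ0$, and the deterministic claims follow.

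Given the earlier layers, the pairs $(g_{k,j},g'_{k,j})$ are i.i.d.\ Gaussian with covariance $\beta_k^2\Gram(a_{k-1},a'_{k-1})$. Thus (T1) and the Lipschitz property give (i) by induction. By \eqref{eq:widthl}, the errors in (i) are $\mathcal O(\tau^{-3})$. In the same way, for bounded $h$, w.o.p.
\begin{equation}\label{eq:havg}
 \frac1{n_k}\sum_jh(g_{k,j},g'_{k,j})=\E h(G_k)+\mathcal O(\tau^{-3}).
\end{equation}

\emph{The backward induction.} Let $\hat U_k=\beta_{k+1}^2\Gram(b_{k+1},b'_{k+1})$. We prove the following claim for $k=L-1,\dots,k_0$, on an enlarged probability space.
\begin{quote}
$(H_k)$ There are a $\sigma$-field $\mathcal G_k\supseteq\sigma(V_{k_0},\dots,V_k)$ and vectors $\tilde u_k,\tilde u_k'$ such that, given $\mathcal G_k$, the pairs $(\tilde u_{k,j},\tilde u'_{k,j})$ are i.i.d.\ $\mathcal N(0,\hat U_k)$. Moreover, w.o.p.\ $\hat U_k=U_k+\mathcal O(\tau^{-3})$ and $\norm{u_k-\tilde u_k}+\norm{u'_k-\tilde u'_k}\le C\sqrt\tau$.
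\end{quote}
For $k=L-1$, take $\tilde u_k=\tilde u_k'=\beta_LV_L$ and $\mathcal G_k=\sigma(V_{k_0},\dots,V_{L-1})$.

Assume $(H_k)$. Let $h$ be bounded, and let $\chi$ be the identity or $\clip$. Then w.o.p.
\begin{equation}\label{eq:backavg}
 \frac1{n_k}\sum_jh(g_{k,j},g'_{k,j})\,u_{k,j}\chi(u'_{k,j})=\E h(G_k)\cdot\E[\tilde u_{k,1}\chi(\tilde u'_{k,1})\mid\mathcal G_k]+\mathcal O(\tau^{-3}).
\end{equation}
Indeed, $\tilde u_k$ and $\tilde u'_k$ have norm $\mathcal O(\sqrt{n_k})$ w.o.p. By Cauchy--Schwarz, substituting them for $u_k$ and $u'_k$ changes the left side by $\mathcal O(\sqrt{\tau/n_k})$. We then apply (T1) given $\mathcal G_k$, followed by \eqref{eq:havg}. The same argument applies to the pairs $(u_k,u_k)$ and $(u'_k,u'_k)$. Taking for $\chi$ the identity and for $h$ a product of two values of $\phi'$ gives (ii) at layer $k$. Another consequence of $(H_k)$ is that, for every $\mathcal G_k$-measurable vector $w$, w.o.p.
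\begin{equation}\label{eq:linu}
 |\ip w{u_k}|+|\ip w{u_k'}|\le C\sqrt\tau\norm w .
\end{equation}

Now let $k>k_0$. Let $\Pi$ project onto the span of $a_{k-1}$ and $a'_{k-1}$. Let $\mathcal G_{k-1}$ be generated by $\Pi V_k$ and all the $V_p$ with $p\ne k$. Then $b_k$ and $b_k'$ are $\mathcal G_{k-1}$-measurable. With $V^\circ$ a new independent copy of $V_k$, the matrix $\tilde V=\Pi V^\circ+(I-\Pi)V_k$ is standard Gaussian and independent of $\mathcal G_{k-1}$. Set $\tilde u_{k-1}=\beta_k\tilde Vb_k$ and $\tilde u'_{k-1}=\beta_k\tilde Vb'_k$. These vectors have the required conditional law, and (ii) at layer $k$ gives the estimate on $\hat U_{k-1}$.

It remains to bound $u_{k-1}-\tilde u_{k-1}=\beta_k\Pi(V_k-V^\circ)b_k$. Let $o$ be one of the at most two vectors in an orthonormal basis of the range of $\Pi$, chosen as a function of the earlier layers. The variable $o^\top V^\circ b_k$ is conditionally Gaussian with variance $\norm{b_k}^2$, so it is $\mathcal O(\sqrt\tau)$ w.o.p. Next,
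\[
 o^\top V_kb_k=\ip w{u_k},\qquad w=(V_k^\top o)\circ\phi'(g_k)/\sqrt{n_k}.
\]
The vector $w$ is $\mathcal G_k$-measurable and has norm $\mathcal O(1)$ w.o.p., so \eqref{eq:linu} bounds this term by $C\sqrt\tau$. The primed vector is treated in the same way. This proves $(H_{k-1})$.

\emph{Proof of (iii).} Neither $\phi$ nor $\phi'$ vanishes almost everywhere. By (T5) and induction, all the matrices $\Gamma_k$ and $D_k$ have equal diagonal entries and a positive off-diagonal entry. By compactness, $(U_{k_0})_{12}\ge c$. Gaussian integration by parts shows that the conditional expectation in \eqref{eq:backavg}, with $\chi=\clip$, equals $(\hat U_k)_{12}\,\PP(|\tilde u'_{k,1}|\le1\mid\mathcal G_k)$. This is w.o.p.\ bounded below by a positive constant.
\end{proof}

\begin{lemma}[Two samples]\label{lem:samples}
Let $x\sim P_i$ and $y\sim P_{i'}$ be independent, where $i=i'$ is allowed. There are deterministic matrices $cI\preceq\Gamma_k^{ii'}\preceq CI$ and $\Lambda_k^{ii'}\preceq CI$ such that, w.o.p.,
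\[
 \Gram(a_k(x),a_k(y))=\Gamma_k^{ii'}+\mathcal O(\tau^{-3}),\qquad\Gram(b_k(x),b_k(y))=\Lambda_k^{ii'}+\mathcal O(\tau^{-3})
\]
at every layer. For $k<l$, the first error is $\mathcal O(N^{-\gamma/3})$. The two diagonal entries of $\Gamma_k^{ii}$ are equal.
\end{lemma}

\begin{proof}
By Assumption \ref{ass:data}, a convex $1$-Lipschitz function of $x$ has variance at most $4\kappa^2$ and is w.o.p.\ within $\tau$ of its mean. In particular, $\Cov(x)\preceq4\kappa^2I$, and w.o.p.\ $\norm x^2=\E\norm x^2+\mathcal O(\tau\sqrt d)$. Conditioning on $y$ in the first term, we also get w.o.p.
\[
 \ip xy-\ip{\mu_i}{\mu_{i'}}=\ip{x-\mu_i}y+\ip{\mu_i}{y-\mu_{i'}}=\mathcal O(\tau\sqrt d).
\]
So the claim for $a_0$ holds, with error $\mathcal O(\tau/\sqrt d)$, for
\[
 \Gamma_0^{ii'}=\frac1d\Gram(\mu_i,\mu_{i'})+\frac1d\operatorname{diag}\big(\E\norm{x-\mu_i}^2,\E\norm{y-\mu_{i'}}^2\big)\succeq I/\kappa .
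\]
Define $\Gamma_k^{ii'}$ and $\Lambda_k^{ii'}=D_k\circ U_k$ by the recursion \eqref{eq:rec} started from this matrix. Then condition on $x,y$ and apply Lemma \ref{lem:two} with $k_0=1$, using \eqref{eq:widthl}.
\end{proof}

\begin{lemma}[Delocalization of the rows]\label{lem:deloc}
With overwhelming probability over the weights, the vectors $\xi_i-\E_{x_i}\xi_i$, $i\in[N]$, are delocalized with respect to the randomness of the data.
\end{lemma}

\begin{proof}
Let $x,x'\sim P_i$ be independent, and write $\xi=\xi(x)$ and $\xi'=\xi(x')$. By Lemma \ref{lem:samples}, there is a number $z_i=\mathcal O(1)$ such that w.o.p.\ $|\ip\xi{\xi'}-z_i|\le\varepsilon:=C\tau^{-3}$. Fix weights for which the conditional failure probability is at most a negligible $p$, for every $i$. Such weights occur w.o.p.

For a unit vector $v$, let $A=\{x:\ip{\xi(x)-\E\xi}v>\sqrt{5\varepsilon}\}$, and suppose that $\pi=P_i(A)>0$. The function $w=\mathbf 1_A/\pi-1$ satisfies $\E w=0$, $\E|w|\le2$ and $|w|\le1/\pi$. Therefore
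\[
 5\varepsilon\le\norm{\E[\xi\mid A]-\E\xi}^2=\E\big[w(x)w(x')(\ip\xi{\xi'}-z_i)\big]\le4\varepsilon+Cp/\pi^2 .
\]
Hence $\pi\le\sqrt{Cp/\varepsilon}$, which is negligible. The same bound holds for $-v$.
\end{proof}

\section{Proofs for Part 1: Removing the Large Directions}\label{app:part1}

Set $r=\lceil\tau\rceil$, $q=\lceil4/\gamma\rceil$, $\nu_k=n_k^{-1}+N^{-2}$ and $\bar P=N^{-1}\sum_iP_i$. For $S\succeq0$, let $\Psi(S)=S(I+rS/2)^{-1}$.

\subsection{Two auxiliary lemmas}

\begin{lemma}[Reduction to $r$ samples]\label{lem:ghost}
Let $v_1,\dots,v_r$ be i.i.d.\ vectors of norm at most one. Let $S=\E v_1v_1^\top$ and $\hat S=r^{-1}\sum_sv_sv_s^\top$. Then $\Psi(S)\preceq2\,\E\Psi(\hat S)$.
\end{lemma}

\begin{proof}
Fix a vector $t$ and put $\alpha=2/r$. For $A\succeq0$ we have $t^\top\Psi(A)t=\min_z\{z^\top Az+\alpha\norm{t-z}^2\}$. The minimizer $z_0$ for $A=S$ satisfies $t=z_0+Sz_0/\alpha$, and so $t^\top\Psi(S)t=z_0^\top Sz_0+\norm{Sz_0}^2/\alpha$. Use $z^\top\hat Sz\ge2z^\top\hat Sz_0-z_0^\top\hat Sz_0$ and minimize over $z$ to get
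\[
 t^\top\Psi(\hat S)t\ge2t^\top\hat Sz_0-z_0^\top\hat Sz_0-\norm{\hat Sz_0}^2/\alpha .
\]
By independence, $\E\norm{\hat Sz_0}^2\le\norm{Sz_0}^2+z_0^\top Sz_0/r$. The expectation of the right side is therefore at least $\frac12z_0^\top Sz_0+\norm{Sz_0}^2/\alpha\ge\frac12t^\top\Psi(S)t$.
\end{proof}

\begin{lemma}[Bounded test functions]\label{lem:psi}
Let $h\in\{\phi,\phi'\}$, let $\mathcal C\subset(0,\infty)\times(0,1)$ be compact, and let $Z,Z'$ be independent standard Gaussians. There are $c>0$ and a finite family of Borel functions $\psi:\R\to[-1,1]$ with the following properties. Each member satisfies $\E[\psi(Z)Z^p]=0$ for $0\le p<q$. For every $(\sigma,\vartheta)\in\mathcal C$, some member satisfies
\begin{equation}\label{eq:psi}
 \E\Big[\psi(Z)\,h\big(\sigma\vartheta Z+\sigma\sqrt{1-\vartheta^2}\,Z'\big)\Big]\ge c .
\end{equation}
\end{lemma}

\begin{proof}
By Assumption \ref{ass:act}, $h$ is not almost everywhere equal to a polynomial. Fix $(\sigma,\vartheta)$. By (T5), the function $H(z)=\E h(\sigma\vartheta z+\sigma\sqrt{1-\vartheta^2}Z')$ has infinitely many nonzero Hermite coefficients. So $H$ lies outside the closed subspace of Gaussian $L^1$ formed by the polynomials of degree less than $q$. The Hahn--Banach theorem gives $\psi$ with $|\psi|\le1$ that annihilates this subspace and has $\E[\psi(Z)H(Z)]>0$. For fixed $\psi$, the left side of \eqref{eq:psi} is the integral of $\psi(z)h(g)$ against a non-degenerate Gaussian density, so it is continuous in $(\sigma,\vartheta)$. Compactness finishes the proof.
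\end{proof}

\subsection{Step (a): One factor}

\begin{proposition}\label{prop:factor}
Let either $(k,v)=(l-1,\bar a_{l-1})$ or $(k,v)=(l,\bar b_l)$. Let $x\sim P_i$ be independent of the weights. Let $\omega\le2N^2$ be a probability density with respect to $\bar P$, which may depend measurably on $x$ and $V_1,\dots,V_{k-1}$. If $k=0$, take $\omega\equiv1$. Set $S=\E_{y\sim\bar P}[\omega(y)v(y)v(y)^\top]$. There are constants $c_1,C_1>0$ such that, w.o.p.,
\[
 \norm{Q_{C_1\nu_k}(S)\,v(x)}\ge c_1 .
\]
\end{proposition}

\begin{proof}
Write $Q=Q_{C_1\nu_k}(S)$. If $k=0$, then $Q$ is deterministic. Since $\tr S\le1$, the rank of $I-Q$ is at most $d/C_1$. For $C_1\ge8\kappa^3$ we get
\[
 \E\norm{Qx}^2\ge\tr(Q\Cov(x))\ge d/\kappa-4\kappa^2d/C_1\ge d/(2\kappa).
\]
The claim follows from the concentration of the convex $1$-Lipschitz function $\norm{Qx}$. From now on, let $k\ge1$, $n=n_k$ and $\varepsilon=N^{-\gamma/3}$. Since $k-1<l$, Lemma \ref{lem:samples} applies to $a_{k-1}$ with error $\mathcal O(\varepsilon)$.

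\emph{1. The test vector.} Draw an independent $x'\sim P_i$ and write $a=a_{k-1}(x)$ and $a'=a_{k-1}(x')$. Define
\[
 e=\frac{a-a'}{\norm{a-a'}},\qquad\vartheta=\frac{\ip ea}{\norm a},\qquad\sigma=\beta_k\norm a,\qquad a^*=\frac{a-\ip eae}{\sqrt{1-\vartheta^2}} .
\]
The matrix $\Gamma=\Gamma_{k-1}^{ii}$ has equal diagonal entries, so $\Gamma_{11}-\Gamma_{12}$ is one of its eigenvalues. Hence w.o.p.\ $\ip{a-a'}a\ge c$. Also, w.o.p.,
\[
 1-\vartheta^2=\frac{\det\Gram(a,a')}{\norm a^2\norm{a-a'}^2}\ge c .
\]
So $(\sigma,\vartheta)$ lies w.o.p.\ in a fixed compact set $\mathcal C\subset(0,\infty)\times(0,1)$. We work on this event and set $t=0$ outside it. Note that $a^*\perp e$, $\norm{a^*}=\norm a$ and $\ip a{a^*}=\sqrt{1-\vartheta^2}\norm a^2$.

Let $Z=V_k^\top e$. Let $g^*$ and $u^*$ be the values of $g_k$ and $u_k$ when $a^*$ is fed to layer $k$. Then
\begin{equation}\label{eq:split}
 g_k(x)=\sigma\vartheta Z+\sqrt{1-\vartheta^2}\,g^* .
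\end{equation}
Take the first $\psi$ in the family of Lemma \ref{lem:psi} that satisfies \eqref{eq:psi}, with $h=\phi$ if $v=\bar a_k$ and $h=\phi'$ if $v=\bar b_k$. Define $t\in\R^n$ by
\[
 t_j=\frac{\psi(Z_j)\chi_j}{\sqrt n},\qquad\chi_j=\begin{cases}1,&v=\bar a_k,\\ \clip(u_j^*),&v=\bar b_k.\end{cases}
\]
Clearly $\norm t\le1$. We claim that w.o.p.
\begin{equation}\label{eq:signal}
 \ip t{v(x)}\ge c .
\end{equation}
Condition on $x,x'$ and $V_1,\dots,V_{k-1}$. For the features, $\ip t{a_k(x)}=n^{-1}\sum_j\psi(Z_j)\phi(g_{k,j}(x))$, and we apply \eqref{eq:psi} and (T1). For the backpropagation vectors,
\[
 \ip t{b_k(x)}=\frac1n\sum_j\psi(Z_j)\phi'(g_{k,j}(x))\,u_{k,j}(x)\clip(u_j^*).
\]
By \eqref{eq:split}, $\psi(Z_j)\phi'(g_{k,j}(x))$ is a bounded function of $(g_{k,j}(x),g_j^*)$. Its mean is at least $c$ by \eqref{eq:psi}. So Lemma \ref{lem:two}(iii) applies to the pair $(a,a^*)$. In both cases the truncation of $v(x)$ is w.o.p.\ inactive, and \eqref{eq:signal} follows.

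\emph{2. The direction $e$ is almost orthogonal to $r$ fresh samples.} Consider the law of a triple $(i',y,y')$, where $i'$ is uniform on $[N]$ and $y,y'$ are independent draws from $P_{i'}$. Given $x,x'$ and the weights, draw $r$ i.i.d.\ triples $(i_s,y_s,y_s')$ from this law re-weighted by $\omega(y)$. The $y_s$ then have density $\omega$ with respect to $\bar P$. Let $\mathcal F$ be generated by $x$, $x'$, the triples and $V_1,\dots,V_{k-1}$. By the assumption on $\omega$, the matrices $V_k,\dots,V_L$ are independent of $\mathcal F$.

The re-weighting multiplies the probability of an event that involves at most two triples by at most $4N^4$. Hence the estimate of Lemma \ref{lem:samples} for $a_{k-1}$ holds w.o.p.\ for all pairs among $x,x',y_1,y'_1,\dots,y_r,y_r'$. Put $z_s=a_{k-1}(y_s)$ and $\Delta_s=z_s-a_{k-1}(y_s')$. These vectors have bounded norms. Two draws with the same index have the same inner product with any third point, up to $\mathcal O(\varepsilon)$, and $a^*$ is a combination of $a$ and $a'$ with bounded coefficients. It follows that, for $s\ne s'$,
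\begin{equation}\label{eq:dual}
 \ip{\Delta_s}{z_s}\ge c,\qquad|\ip{\Delta_s}{z_{s'}}|+|\ip{\Delta_s}{a^*}|+|\ip e{z_s}|\le C\varepsilon .
\end{equation}
Let $\Pi$ project onto the span of $a^*,z_1,\dots,z_r$. Consider a unit vector $w=\alpha_0a^*+\sum_{s\ge1}\alpha_sz_s$ and let $A=\max_{s\ge1}|\alpha_s|$. Then $|\alpha_0|\le C(1+rA)$. Pairing $w$ with $\Delta_s$ at a maximizing index gives $C\ge cA-C\varepsilon(1+rA)$, so $A\le C$. Since $e\perp a^*$, we obtain $|\ip ew|\le Cr\varepsilon$. Thus, w.o.p.,
\begin{equation}\label{eq:rho}
 \rho:=\norm{\Pi e}\le N^{-\gamma/4},\qquad\text{and hence}\qquad\rho^{2q}\le N^{-2}.
\end{equation}

\emph{3. Conditioning.} Let $\hat S=r^{-1}\sum_sv(y_s)v(y_s)^\top$. Let $\mathcal H$ be generated by $\mathcal F$, $\Pi V_k$ and $V_{k+1},\dots,V_L$. The pre-activations $g^*$ and $g_k(y_s)$ are $\mathcal H$-measurable, and therefore so are $\chi$ and $\hat S$. On the other hand,
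\[
 Z=V_k^\top\Pi e+V_k^\top(I-\Pi)e,
\]
where the first term is $\mathcal H$-measurable and the second is $\mathcal N(0,(1-\rho^2)I)$ given $\mathcal H$. So the coordinates of $t$ are independent given $\mathcal H$. Let $t^0=\E[t\mid\mathcal H]$. We have $\tr\Psi(\hat S)\le1$ and $\norm{\Psi(\hat S)}\le2/r\le2/\tau$, so (T2) gives w.o.p.
\[
 (t-t^0)^\top\Psi(\hat S)(t-t^0)\le C/n .
\]
Next, $\norm{t^0}^2\le n^{-1}\sum_j\E[\psi(Z_j)\mid\mathcal H]^2$. Given $\mathcal F$, the $j$-th summand is a function of $(V_k^\top\Pi e)_j$, so the summands are i.i.d.\ with values in $[0,1]$. The first $q$ Hermite coefficients of $\psi$ vanish, so by (T5) their mean is at most $\rho^{2q}$. By \eqref{eq:rho} and (T1), w.o.p.\ $\norm{t^0}^2\le2N^{-2}+C\tau/n$. Multiplying by $\norm{\Psi(\hat S)}\le2/\tau$ and combining the two bounds, we get w.o.p.
\begin{equation}\label{eq:emp}
 t^\top\Psi(\hat S)t\le C\nu_k .
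\end{equation}

\emph{4. Conclusion.} The vector $t$ does not depend on the triples, and the left side of \eqref{eq:emp} is always at most one. Average over the triples. Since $\nu_k\ge N^{-2}$, the negligible conditional failure probability is absorbed, and Lemma \ref{lem:ghost} gives $t^\top\Psi(S)t\le C\nu_k$ w.o.p. For large $N$ we have $C_1\nu_k\le2/r$, and then $\Psi(S)\succeq\frac12C_1\nu_k(I-Q)$. Hence $\norm{(I-Q)t}^2\le2C/C_1$. With \eqref{eq:signal},
\[
 \norm{Qv(x)}\ge\ip{Qt}{v(x)}\ge c-\sqrt{2C/C_1}.
\]
Here $c$ and $C$ do not depend on $C_1$, so the right side is at least $c/2$ when $C_1$ is large.
\end{proof}

\subsection{Step (b): Proof of Theorem \ref{thm:proj}}

Fix $i$. Abbreviate $\bar a=\bar a_{l-1}$ and $\bar b=\bar b_l$, and let $\E_y$ be the expectation over $y\sim\bar P$. Define
\[
 S_a=\E_y[\bar a(y)\bar a(y)^\top],\qquad t_a=Q_{C_1\nu_{l-1}}(S_a)\,\bar a(x_i),\qquad w(y)=\ip{t_a}{\bar a(y)}^2+N^{-2}.
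\]
Then $w\le2$ and $N^{-2}\le\E_yw\le(C_1+1)\nu_{l-1}$. So $\omega=w/\E_yw$ is a density bounded by $2N^2$, and it depends only on $x_i$ and $V_1,\dots,V_{l-1}$. Define
\[
 S_b=\E_y[\omega(y)\bar b(y)\bar b(y)^\top],\qquad t_b=Q_{C_1\nu_l}(S_b)\,\bar b(x_i),\qquad t=t_a\otimes t_b .
\]
We have $\norm t\le1$. Two applications of Proposition \ref{prop:factor} give $\ip t{\xi_i}=\norm{t_a}^2\norm{t_b}^2\ge c_1^4$ w.o.p. Since $\Sigma=N\E_y[\xi(y)\xi(y)^\top]$,
\begin{align*}
 t^\top\Sigma t&=N\,\E_y\big[\ip{t_a}{\bar a(y)}^2\ip{t_b}{\bar b(y)}^2\big]\le N\,(\E_yw)\,t_b^\top S_bt_b\\
 &\le CN\nu_{l-1}\nu_l\le C\Big(\frac N{n_{l-1}n_l}+\frac3N\Big).
\end{align*}
Finally, $\norm{(I-Q_\delta(\Sigma))t}^2\le t^\top\Sigma t/\delta$, so
\[
 \norm{Q_\delta(\Sigma)\xi_i}\ge\ip{Q_\delta(\Sigma)t}{\xi_i}\ge c_1^4-\sqrt{t^\top\Sigma t/\delta}.
\]
If $C(\delta)$ and $N$ are large, this is at least $c_0:=c_1^4/2$. A union bound over $i$ completes the proof. \qed

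\section{Proofs for Part 2: Bounding the Projected Jacobian}\label{app:part2}

\subsection{The operator norm of delocalized vectors}

\begin{lemma}\label{lem:norm}
Let $\zeta_1,\dots,\zeta_N$ be independent and delocalized, with $\norm{\zeta_i}\le1$ and $\sum_i\E\zeta_i\zeta_i^\top\preceq I$. Then w.o.p.\ $\norm{\sum_i\zeta_i\zeta_i^\top}\le101$. The constants in the probability depend only on those in \eqref{eq:deloc}.
\end{lemma}

\begin{proof}
Suppose first that the vectors are i.i.d., so that $\E\zeta_1\zeta_1^\top\preceq I/N$, and that the dimension is at most $e^\tau$. Let $\E_s$ be the expectation given $\zeta_1,\dots,\zeta_{s-1}$. Set $R_0=I/8$. With $R=R_{s-1}$, define
\begin{gather*}
 \hat\zeta_s=\zeta_s\mathbf 1\{\norm{R\zeta_s}\le1/4\},\qquad S_s=\E_s\hat\zeta_s\hat\zeta_s^\top\preceq I/N,\\
 X_s=2R(\hat\zeta_s\hat\zeta_s^\top-S_s)R,\qquad R_s=R+X_s-R^2/N .
\end{gather*}
We stop at the first time $T$ at which $\norm{R_T}>3\tau$ or $T=N$. In Steps 1--3, $s\le T$, so $\norm R\le3\tau$.

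\emph{1. The inverse of $R_s$ bounds the sum.} Suppose that $R\succ0$, and let $R_+=R+2R\hat\zeta_s\hat\zeta_s^\top R$. By the Sherman--Morrison formula,
\[
 R_+^{-1}=R^{-1}-\alpha\hat\zeta_s\hat\zeta_s^\top,\qquad\alpha=\frac2{1+2\hat\zeta_s^\top R\hat\zeta_s}\in[1,2].
\]
In particular $\norm{R_+^{-1}R}\le2$, so $R^2\preceq4R_+^2$. Since $\norm{R_+}\le3\tau+1\le N/24$,
\[
 R_s\succeq R_+-\frac3NR^2\succeq R_+-\frac{12}NR_+^2\succeq\Big(R_+^{-1}+\frac{24}NI\Big)^{-1}.
\]
Thus $R_s\succ0$ and $R_s^{-1}\preceq R_{s-1}^{-1}-\hat\zeta_s\hat\zeta_s^\top+24I/N$. Summing over $s$ gives
\begin{equation}\label{eq:barrier}
 \sum_{s\le T}\hat\zeta_s\hat\zeta_s^\top\preceq32I .
\end{equation}

\emph{2. The process does not stop early.} We have $\E_sX_s=0$, $\norm{X_s}\le1/8$, and
\[
 \E_sX_s^2\preceq4\,\E_s\big[\norm{R\hat\zeta_s}^2R\hat\zeta_s\hat\zeta_s^\top R\big]\preceq R^2/N .
\]
From $e^{X_s}\preceq I+X_s+X_s^2$ we get $\log\E_se^{X_s}\preceq R^2/N$. By (T4) with $H=R-R^2/N$, the process $\tr e^{R_{s\wedge T}}$ is a supermartingale. Hence $\PP(\norm{R_T}>3\tau)\le e^{\tau+1/8-3\tau}$, and $T=N$ w.o.p.

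\emph{3. No vector is truncated.} Fix $v$ with $\norm v\le1$. Let $T_v$ be the minimum of $T$ and the first time at which $\norm{R_sv}>1/4$. For $s\le T_v$, put $y=Rv$ and $y'=(I-R/N)y$, so that $\norm{y'}\le\norm y\le1/4$. Since $R_sv=y'+X_sv$,
\[
 \norm{R_sv}^2-\norm{R_{s-1}v}^2\le Y_s:=2\ip{y'}{X_sv}+\norm{X_sv}^2 .
\]
We have $X_sv=2(w-\E_sw)$ with $w=\ip{\hat\zeta_s}yR\hat\zeta_s$. Therefore $|Y_s|\le1$ and $\E_sY_s\le4\E_s\norm w^2\le1/(64N)$. Moreover,
\[
 |Y_s|\le C(M_s+\E_sM_s),\qquad M_s=|\ip{\hat\zeta_s}y\ip{\hat\zeta_s}{Ry'}|+\ip{\hat\zeta_s}y^2 .
\]
Recall that $\norm{Ry'}\le\tau$. By Cauchy--Schwarz, $\E_sM_s\le C\tau/N$. By delocalization, $M_s\le C\tau^{-2}$ outside an event of negligible conditional probability.

Let $Y_s'=Y_s\mathbf 1\{|Y_s|\le C'\tau^{-2}\}$ with $C'$ large. Then w.o.p.\ $Y_s'=Y_s$ for all $s\le T_v$. Also, $\E_sY'_s$ exceeds $1/(64N)$ by at most a negligible amount, and $\E_s(Y_s')^2\le C'\tau^{-2}\E_s|Y_s|\le C/(\tau N)$. By (T3), w.o.p.\ all partial sums of $Y_s'-\E_sY_s'$ up to time $T_v$ are at most $1/64$. As $\norm{R_0v}^2\le1/64$, we get $\norm{R_sv}^2\le3/64+o(1)<1/16$ for all $s\le T_v$. Hence w.o.p.\ $T_v=T$ and $\max_{s\le T}\norm{R_sv}\le1/4$.

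This estimate is uniform in $v$. The vector $\zeta_s$ is independent of $\zeta_1,\dots,\zeta_{s-1}$, which determine $R_{s-1}$ and the event $\{s\le T\}$. By Fubini's theorem, $\PP(s\le T,\ \hat\zeta_s\ne\zeta_s)$ is negligible. With Step 2 and \eqref{eq:barrier}, this gives $\norm{\sum_s\zeta_s\zeta_s^\top}\le32$ w.o.p.

\emph{4. Arbitrary dimension.} Keep the vectors i.i.d., and let $Q=Q_{e^{-\tau}}(\E\zeta_1\zeta_1^\top)$. The rank of $I-Q$ is at most $e^\tau$, so the bound $32$ applies to the vectors $(I-Q)\zeta_s$. For $s\ne s'$ we have $\E\ip{Q\zeta_s}{Q\zeta_{s'}}^2\le e^{-\tau}$. So the off-diagonal part of $\Gram(Q\zeta_s)_s$ has Frobenius norm at most one w.o.p., and then $\norm{\Gram(Q\zeta_s)_s}\le2$. The Gram matrices of the two components add up, which gives the bound $34$.

\emph{5. Different distributions.} Draw i.i.d.\ uniform indices $i_1,\dots,i_N\in[N]$. Let $\tilde\zeta_s=\zeta_{i_s}$ if the index $i_s$ has not appeared before, and let $\tilde\zeta_s$ be a new independent copy of $\zeta_{i_s}$ otherwise. The $\tilde\zeta_s$ are i.i.d.\ and satisfy the hypotheses of the lemma. Thus $\tilde S=\sum_s\tilde\zeta_s\tilde\zeta_s^\top$ has norm at most $34$ w.o.p., and at most $N$ always. Each index is drawn with probability at least $1/2$, so $\sum_i\zeta_i\zeta_i^\top\preceq2\,\E[\tilde S\mid\zeta_1,\dots,\zeta_N]$. The norm of the right side is at most $68+2N\,\PP(\norm{\tilde S}>34\mid\zeta_1,\dots,\zeta_N)$, which is w.o.p.\ below $101$.
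\end{proof}

\subsection{Proof of Theorem \ref{thm:gram}}

Let $A=101$, $Q=Q_\delta(\Sigma)$, $\zeta_i=Q(\xi_i-\E\xi_i)$ and $G=\Gram(\zeta_1,\dots,\zeta_N)$. The $\zeta_i$ are delocalized, $\norm{\zeta_i}\le2$, and $\sum_i\E\zeta_i\zeta_i^\top\preceq\delta I$. Lemma \ref{lem:norm}, applied to the $\zeta_i/2$, gives $\norm G\le4A$ w.o.p.

Fix $\mathcal I\subseteq[N]$, and let $H$ be the matrix with rows $\zeta_j$, $j\notin\mathcal I$. Take $i\in\mathcal I$ and condition on $\zeta_i$. The variables $\ip{\zeta_j}{\zeta_i}^2$, $j\notin\mathcal I$, are independent, their means add up to at most $4\delta$, and each is w.o.p.\ at most $C\tau^{-3}$. Truncating at this level and using (T1), we get $\norm{H\zeta_i}^2\le9\delta$ w.o.p.

Now condition instead on $H$, on the event $\norm H^2\le4A$. The vectors
\[
 v_i=\frac{H\zeta_i\,\mathbf 1\{\norm{H\zeta_i}^2\le9\delta\}}{\sqrt{4A\delta}}\quad(i\in\mathcal I),\qquad v_i=0\quad(i\notin\mathcal I)
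\]
are independent, have norm at most one, and satisfy $\sum_i\E v_iv_i^\top\preceq I$. They are delocalized with constants depending on $\delta$, because $|\ip{v_i}w|\le|\ip{\zeta_i}{H^\top w}|/\sqrt{4A\delta}$. A second application of Lemma \ref{lem:norm} shows that the block $G_{\mathcal I,\mathcal I^c}$ has norm at most $2A\sqrt\delta$ w.o.p., uniformly in $\mathcal I$.

Let $\mathcal I$ be a uniformly random subset of $[N]$, and pad the blocks with zeros. The off-diagonal part of $G$ equals $4\,\E_{\mathcal I}G_{\mathcal I,\mathcal I^c}$. Since $\norm G\le4N$ always, its norm is at most
\[
 8A\sqrt\delta+16N\,\PP_{\mathcal I}\big(\norm{G_{\mathcal I,\mathcal I^c}}>2A\sqrt\delta\big),
\]
which is w.o.p.\ at most $9A\sqrt\delta$. Hence $\evmin G^{1/2}\ge\min_i\norm{\zeta_i}-3\sqrt A\,\delta^{1/4}$.

It remains to restore the means. We have $\sum_i(Q\E\xi_i)(Q\E\xi_i)^\top\preceq Q\Sigma Q\preceq\delta I$. So $\norm{\zeta_i}\ge\norm{Q\xi_i}-\sqrt\delta$ and, for every unit vector $z\in\R^N$,
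\[
 \Big\lVert\sum_iz_i\xi_i\Big\rVert\ge\Big\lVert\sum_iz_iQ\xi_i\Big\rVert\ge\evmin G^{1/2}-\sqrt\delta\ge\min_i\norm{Q\xi_i}-2\sqrt\delta-3\sqrt A\,\delta^{1/4}.
\]
Since $2+3\sqrt{101}<33$, the theorem follows. \qed

\section{Proof of the Upper Bounds in Theorem \ref{thm:main}}\label{app:upper}

By \eqref{eq:Kl} and Lemma \ref{lem:samples}, w.o.p.\ every diagonal entry of $K_l$ is at most $B^4n_{l-1}n_{L-1}$ for $l<L$, and every diagonal entry of $K_L$ is at most $B^2n_{L-1}$. This proves the upper bound in \eqref{eq:layer}.

Call $l\in[L]$ \emph{small} if $n_{l-1}n_l<N/2L$. The rank of $K_l$ is at most $n_{l-1}n_l$, so the matrices $K_l$ with $l$ small vanish on a common subspace of dimension at least $N/2$. Taking the trace of $K$ on that subspace gives
\[
 \evmin K\le\frac2N\sum_{l\text{ not small}}\tr K_l .
\]
Each term with $l<L$ contributes at most $2B^4n_{L-1}m(N/2L)$. If $L$ is not small, then neither is $L-1$. In that case $m(N/2L)\ge1$, and the term $l=L$ obeys the same bound. This proves the upper bound in \eqref{eq:full}. \qed

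\section{Proofs of Corollaries \ref{cor:mem} and \ref{cor:gd}}\label{app:appl}

The network has at least $LC_0N$ parameters, and $W_L$ has no more entries than $W_{L-1}$. Hence $m(C_0N)>0$, and $\lambda:=\evmin K\ge c\,n_{L-1}m(C_0N)>0$ w.o.p. By Lemma \ref{lem:samples}, w.o.p.\ all the vectors $a_k(x_i)$ are nonzero. Given a nonzero $a_{k-1}(x_i)$, each coordinate of $g_k(x_i)$ has a density. So w.o.p.\ all pre-activations avoid any prescribed null set. In particular, $F_L$ is differentiable at $\theta_0$, with derivative $J$.

\begin{proof}[Proof of Corollary \ref{cor:mem}]
With overwhelming probability over the data, there is some $\theta_0$ with the properties above. Let $J^+$ be a right inverse of $J$. The map $\Phi(z)=F_L(\theta_0+J^+z)-F_L(\theta_0)$ is continuous and equals $z+o(\norm z)$. Choose $\varrho>0$ such that $\norm{\Phi(z)-z}\le\varrho/2$ whenever $\norm z\le\varrho$, and choose $h>0$ with $h\norm Y\le\varrho/2$. Then $z\mapsto z-\Phi(z)+hY$ maps the ball of radius $\varrho$ into itself. Brouwer's theorem gives $z$ with $\Phi(z)/h=Y$. The left side is a linear combination of the outputs of two networks. Placing them side by side gives one network with doubled hidden widths.
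\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gd}]
Now $F_L$ is w.o.p.\ continuously differentiable near $\theta_0$. Choose a closed ball of radius $\varrho$ around $\theta_0$ on which $\norm{J(\theta)}\le2\norm K^{1/2}$ and $\norm{J(\theta)J(\theta')^\top-K}\le\lambda/2$. Let $\alpha\ge\alpha_0:=4\norm K^{1/2}\norm Y/(\lambda\varrho)$, and let $r_t=\alpha(F_L(\theta_t)-F_L(\theta_0))-Y$.

Suppose that, for all $s\le t$, the point $\theta_s$ lies in the ball and $\norm{r_s}\le(1-\eta\alpha^2\lambda/2)^s\norm Y$. Then
\[
 \norm{\theta_{t+1}-\theta_0}\le2\eta\alpha\norm K^{1/2}\sum_{s\le t}\norm{r_s}\le\frac{4\norm K^{1/2}\norm Y}{\alpha\lambda}\le\varrho .
\]
Let $\bar J$ be the average of the Jacobian over the segment from $\theta_t$ to $\theta_{t+1}$. Then $r_{t+1}=(I-\eta\alpha^2\bar JJ(\theta_t)^\top)r_t$. Since $\norm{I-\eta\alpha^2K}\le1-\eta\alpha^2\lambda$, we get $\norm{r_{t+1}}\le(1-\eta\alpha^2\lambda/2)\norm{r_t}$. The claim follows by induction.
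\end{proof}

\end{document}
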